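# Shadows of nonstationary infinite-horizon Markov decision processes are flat almost everywhere

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear programming formulation of a nonstationary infinite-horizon Markov decision process (MDP) has an infinite-dimensional feasible region. When the MDP has several cost criteria, the achievable cost vectors form a finite-dimensional image, or shadow, of this region. We ask whether such a shadow can be curved, and prove that it cannot: almost every boundary point of every shadow lies in the relative interior of a facet. Under discounting, the remaining boundary points have box dimension strictly below that of the boundary. Our bound on this dimension is explicit, and it is attained for every discount factor when there is one binary decision per period. It follows that right-hand side sensitivity analysis extends to nonstationary MDPs with side constraints. At almost every budget vector, the optimal value is locally affine and a single basis stays optimal on a neighborhood. We also characterize the planar shadows, and find the exact growth rate of the state space at which curvature becomes possible. The main tool is a geometric theorem: subtracting a small convex set, in the sense of Minkowski, turns the shadow into a polytope.

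## 1 Introduction

In a nonstationary infinite-horizon MDP, a system occupies one of $S$ states in each period $n=1,2,\ldots$, and one of $A$ actions is chosen. Costs and transition probabilities depend on the period in an arbitrary way, and costs are discounted by a factor $0<\alpha<1$. Ghate and Smith [6] formulated this problem as a countably infinite linear program (LP), which they call (D). Its variables are flows in a staged hypernetwork. They identified the extreme points with deterministic Markovian policies and designed a Simplex algorithm that pivots among them. They closed by asking in what sense the feasible region of (D) could be called a polyhedron.

We study a concrete question in this direction. Suppose that policies are judged by $d$ criteria. The achievable cost vectors form a compact convex set in $\Re^d$, which we call a *shadow* of the feasible region. Can a shadow be a disc? Can any part of it be curved? In LP terms, we are asking whether the dual price of a budget constraint remains valid over a range of budgets, as it does in a nondegenerate finite LP.

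**What is known about achievable cost vectors:** For a finite stationary MDP the shadow is a polytope, because the LP is finite [1, 3, 10]. For nonstationary MDPs, Lee et al. [8] characterized the extreme points that arise when $k$ side constraints are imposed. They deduced that some optimal policy uses at most $k$ actions more than a deterministic policy does. Feinberg and Shwartz [4] had proved this randomization bound for countable-state MDPs, and López-Caro et al. [11] recently extended it to nonstationary Borel models. These theorems treat one budget at a time, and they allow the optimal basis to change with every change in the budget.

On the geometric side, Smith and Ryan [16] define infinite-dimensional polytopes through conditions under which a Simplex method works. They point out that a planar *section* of the Hilbert cube can be a disc. Results nearer in form to ours concern special self-similar objects. For example, Tetenov and Davydkin [17] bound the dimension of the set of extreme points of the convex hull of a planar self-similar set. We know of no earlier flatness result for shadows of general nonstationary MDPs.

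**Challenges in passing to an infinite horizon:** Finite-horizon shadows are polytopes, but every convex body is a limit of polytopes. The number of facets can also grow exponentially with the horizon, faster than discounting shrinks the truncation error. The existence of edges and pivots does not settle the matter. Simplex methods work for countable-state MDPs [9], and we exhibit such an MDP whose shadow is a disc. That example also satisfies the randomization bounds of [4, 11], so these bounds cannot imply flatness. A proof must use the fact that all flow passes through few states in each period.

**Contributions of this paper:** We prove that the facets of every finite-dimensional continuous affine image of the feasible region of (D) carry all of its surface area. No assumption is made on the transition probabilities. For bounded discounted costs, the boundary points outside the relative interiors of facets have upper box dimension at most

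$$d-1-\frac{\log(1/\alpha)}{S\log A+\log(1/\alpha)}. \tag{1}$$

Here $A^S$ can be replaced by the number of distinct decision rules per period, and the resulting bound is exact when that number is two. We deduce that, at almost every budget, a constrained nonstationary MDP has a locally constant optimal basis and locally constant dual prices. In the plane we prove a converse: every convex body whose edges carry its perimeter is a continuous affine image of the feasible region of (D). Finally, suppose that period $n$ has $S_n$ states and that the process starts from an initial distribution. Discounted shadows remain flat almost everywhere if $\liminf \alpha^nS_n=0$, whereas $S_n\le\alpha^{-n}$ already permits a disc.

## 2 Flows and their shadows

We use a slightly more general model than (D). Period $n$ has a finite nonempty state set $\mathcal S_n$ of size $S_n$. Node $(n,s)$ has a finite nonempty action set $\mathcal A_n(s)$ and a supply $\sigma_n(s)\ge0$. Hyperarc $(n,s,a)$ leads to state $s'\in\mathcal S_{n+1}$ with probability $p_n(s'|s,a)$. Let $X[\sigma]$ be the set of flows $x\ge0$ such that

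$$\sum_{a}x_n(s,a)-\sum_{s',a}p_{n-1}(s|s',a)\,x_{n-1}(s',a)=\sigma_n(s)\quad\text{for all }(n,s), \tag{2}$$

where the second sum is absent for $n=1$. We write $X\triangleq X[\sigma]$. Fixed state and action sets with $\sigma\equiv1$ give the feasible region of (D). Supplies concentrated in period 1 describe an initial distribution.

By (2), the total flow in period $n$ equals $M_n\triangleq\sum_{j\le n}\sum_s\sigma_j(s)$. Hence $X$ is convex and compact in the product topology. The number of deterministic decision rules in period $n$ is $R_n\triangleq\prod_s|\mathcal A_n(s)|$.

**Lemma 2.1.** *For all supplies $\sigma,\sigma'$ and all $t\ge0$, we have $X[\sigma+\sigma']=X[\sigma]+X[\sigma']$ and $X[t\sigma]=tX[\sigma]$.*

*Proof.* In Appendix A. □

**Definition 2.2.** A *shadow* is a set $K=T(X)$, where $T:X\to\Re^d$ is continuous and affine. We call $T$ and $K$ *discounted* if $M_n=O(n)$ and

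$$T(x)=\sum_{n,s,a}\alpha^{n-1}c_n(s,a)\,x_n(s,a)$$

for uniformly bounded vectors $c_n(s,a)\in\Re^d$.

Adding a fixed vector to all costs only translates $K$, so the signs of the costs are immaterial.

We need one standard fact from dynamic programming [13]. Let $\psi:X\to\Re$ be discounted, with scalar costs $c_n(s,a)$. Let $y_n(s)=O(\alpha^n)$ be the minimum cost-to-go from $(n,s)$, discounted to period 1. By Bellman's equations, the reduced costs

$$\kappa_n(s,a)\triangleq\alpha^{n-1}c_n(s,a)+\sum_{s'}p_n(s'|s,a)y_{n+1}(s')-y_n(s)$$

are nonnegative, and at least one of them vanishes at each node. Multiplying by $x_n(s,a)$, summing, and using (2) gives

$$\psi(x)=\sum_{n,s}\sigma_n(s)y_n(s)+\sum_{n,s,a}\kappa_n(s,a)x_n(s,a), \tag{3}$$

where all series converge absolutely. Thus the first sum is the minimum of $\psi$, and the minimizers are the flows that use only hyperarcs of zero reduced cost. For (D), these are the duality results of [6].

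We next fix geometric notation; see [15] for background. The support function of a compact convex set $C$ is $h_C(u)\triangleq\max_{z\in C}u\cdot z$, and $F(C,u)$ is the set of maximizers. When discussing the boundary of a shadow $K$, we pass to its affine hull. We therefore assume that $K$ has interior points in $\Re^d$, and that $d\ge2$. A *facet* is a face of dimension $d-1$, and *area* means $(d-1)$-dimensional Hausdorff measure.

**Definition 2.3.** The *residual set* $\Sigma(K)$ is the boundary $\partial K$ with the relative interiors of all facets removed. We call $K$ *faceted* if $\Sigma(K)$ has area zero. We write $e_K(N)$ for the fraction of the area of $\partial K$ that lies outside the $N$ largest facets (outside all facets, if there are fewer than $N$).

The residual set is closed and contains every extreme point. The body $K$ is faceted if and only if $e_K(N)\to0$. Equivalently, its surface area measure is purely atomic.

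## 3 A polytope inside every shadow

Fix a horizon $n$. Let $Q_n$ be the polytope of nonnegative solutions of (2) in periods $1,\ldots,n$. For $q\in Q_n$, let $K(q)$ be the image under $T$ of the flows that begin with $q$. Then $K=\bigcup_{q\in Q_n}K(q)$. Define

$$\omega_n\triangleq\sup_{q\in Q_n}\operatorname{diam}K(q).$$

Since $T$ is uniformly continuous, $\omega_n\to0$. Our first lemma says that all the sets $K(q)$ are built from the same few convex sets.

**Lemma 3.1.** *There are at most $S_{n+1}+1$ compact convex sets $C_i\subset\Re^d$, each containing the origin and of diameter at most $\omega_n$, and affine maps $t:Q_n\to\Re^d$ and $\theta_i:Q_n\to[0,1]$, such that*

$$K(q)=t(q)+\sum_i\theta_i(q)\,C_i. \tag{4}$$

*Proof.* In Appendix B. □

We know nothing about the shapes of the sets $C_i$, which describe the entire future. The next theorem removes them all at once, whatever their shapes.

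**Theorem 3.2.** *Let $Q$ be a polytope, and let $C_i$ be finitely many nonempty compact convex sets in $\Re^d$. Let $t:Q\to\Re^d$ and $\theta_i:Q\to[0,1]$ be affine. Define $K(q)$ by (4), and put*

$$K\triangleq\bigcup_{q\in Q}K(q),\qquad L\triangleq\sum_iC_i,\qquad P\triangleq\{z:z+L\subseteq K\}.$$

*If $P$ has interior points, then $P$ is a polytope. The number of its facets is at most the number of nonempty faces of $Q$ of dimension at most $d-1$. Moreover, for each outer facet normal $u$ of $P$, the face $F(K,u)$ contains a translate of $F(P,u)$.*

The set $P$ is the Minkowski difference of $K$ and $L$. Studying such a set through its regular normals is a classical device from the theory of inner parallel bodies [15]. The point here is that there are only finitely many of them.

*Proof.* The set $K$ is compact. It is convex because $K(\lambda q+(1-\lambda)q')=\lambda K(q)+(1-\lambda)K(q')$ for $\lambda\in[0,1]$. Define

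$$\phi(q,u)\triangleq h_{K(q)}(u)-h_L(u)=t(q)\cdot u-\sum_i(1-\theta_i(q))\,h_{C_i}(u),$$

and let $\Phi(u)\triangleq\max_{q\in Q}\phi(q,u)=h_K(u)-h_L(u)$. Then

$$P=\{z:z\cdot u\le\Phi(u)\text{ for all }u\}.$$

Call a unit vector $u$ *tight* at $z\in P$ if $z\cdot u=\Phi(u)$. A tight vector is an outer normal of $P$ at $z$. Since $\Phi$ is continuous, every boundary point of $P$ has a tight vector.

A boundary point is *regular* if it has exactly one outer unit normal. Let $U$ be the set of normals at regular points of $P$. We assign to each $u\in U$ a face $G_u$ of $Q$, and then show that the assignment is one-to-one.

Fix $u\in U$ and a regular point $z$ with normal $u$. Then $u$ is the unique tight vector at $z$. Choose $w_i\in F(C_i,u)$ and define the affine map

$$g(q)\triangleq t(q)-\sum_i(1-\theta_i(q))\,w_i.$$

Since $1-\theta_i(q)\ge0$ and $h_{C_i}(v)\ge w_i\cdot v$, we have

$$\phi(q,v)\le g(q)\cdot v\quad\text{for all }q\in Q,\ v\in\Re^d,\qquad\text{with equality when }v=u. \tag{5}$$

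Thus $\Phi\le h_{g(Q)}$, and so $P\subseteq g(Q)$. In particular, the polytope $\{q\in Q:g(q)=z\}$ is nonempty. Let $q^*$ be one of its vertices, and let $G_u$ be the face of $Q$ that has $q^*$ in its relative interior.

By (5), $\phi(q^*,u)=z\cdot u=\Phi(u)$. The affine function $\phi(\cdot,u)$ therefore attains its maximum over $Q$ at a relative interior point of $G_u$. Hence

$$g(q)\cdot u=\phi(q,u)=\Phi(u)\quad\text{for all }q\in G_u. \tag{6}$$

The map $g$ is one-to-one on $G_u$, because otherwise $q^*$ would be the midpoint of a segment in $G_u$ on which $g=z$. By (6), $g$ maps $G_u$ into a hyperplane. Thus $\dim G_u\le d-1$.

Now suppose that $G_v=G_u$ for some $v\in U$. Then $q^*\in G_v$. Using (6) for $v$, and (5) for the map $g$ belonging to $u$, we obtain

$$\Phi(v)=\phi(q^*,v)\le g(q^*)\cdot v=z\cdot v\le\Phi(v).$$

So $v$ is tight at $z$, and $v=u$. This shows that $|U|$ is at most the number of nonempty faces of $Q$ of dimension at most $d-1$.

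A closed convex set with interior points is the intersection of its supporting halfspaces at regular points (Theorem 18.8 in [14]). Hence the bounded set $P$ is a polytope, and $U$ is its set of facet normals. For $u\in U$, tightness gives $h_P(u)+h_L(u)=h_K(u)$. Since $P+L\subseteq K$, it follows that $F(P,u)+F(L,u)\subseteq F(K,u)$. □

It remains to count the low-dimensional faces of $Q_n$.

**Lemma 3.3.** *The number of nonempty faces of $Q_n$ of dimension at most $d-1$ is at most*

$$N_n\triangleq R_1\cdots R_n\Big(1+\sum_{j\le n}(R_j-1)\Big)^{d-1}.$$

*Proof.* In Appendix C. □

## 4 Flatness of shadows

The facets found in Theorem 3.2 are exact facets of the infinite-horizon shadow. We now show that they carry most of its area.

**Theorem 4.1.** *Let $K$ be a shadow that contains a ball of radius $\rho$. Then, for every $n$,*

$$e_K(N_n)\le\frac{(d-1)(S_{n+1}+1)\,\omega_n}{\rho}. \tag{7}$$

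*In particular, every shadow of the feasible region of (D) is faceted.*

*Proof.* Let $\delta\triangleq(S_{n+1}+1)\omega_n/\rho$. If $\delta\ge1$, then (7) is trivial, so assume that $\delta<1$. Translate $K$ so that the ball is centered at the origin. Form $L$ and $P$ from the sets in Lemma 3.1. Every point of $L$ has norm at most $\delta\rho$, so $L\subseteq\delta K$. Therefore $(1-\delta)K+L\subseteq K$, that is,

$$(1-\delta)K\subseteq P.$$

Thus $P$ has interior points. By Theorem 3.2 and Lemma 3.3, it is a polytope with at most $N_n$ facets. Each of these has a translate inside the facet of $K$ with the same outer normal. Surface area is monotone under inclusion of convex bodies, so these facets of $K$ have total area at least

$$\operatorname{area}(\partial P)\ge(1-\delta)^{d-1}\operatorname{area}(\partial K)\ge\big(1-(d-1)\delta\big)\operatorname{area}(\partial K).$$

This proves (7). For (D), we have $S_{n+1}=S$ and $\omega_n\to0$. □

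If the total supply is finite and $T$ is discounted, then $M_n$ is bounded and $\omega_n=O(\alpha^n)$. We thus have

**Corollary 4.2.** *If the total supply is finite and $\liminf_n\alpha^nS_n=0$, then every discounted shadow is faceted.*

For quantitative results we make the following assumption. Problem (D) with $A\ge2$ satisfies it with $R=A^S$.

**Assumption 4.3.** The numbers $S_n$ and $\sigma_n(s)$ are bounded, and there is an $R\ge2$ such that $R_n\le R$ for all but finitely many $n$. We put

$$\gamma\triangleq\frac{\log(1/\alpha)}{\log R}.$$

The upper box dimension of a bounded set is $\overline{\dim}_B\triangleq\limsup_{r\to0}\log\nu(r)/\log(1/r)$. Here $\nu(r)$ is the largest number of points of the set at mutual distances at least $2r$. This dimension is an upper bound for the Hausdorff dimension.

**Theorem 4.4.** *Under Assumption 4.3, every discounted shadow satisfies*

$$e_K(N)=O\big(N^{-\gamma}(\log N)^{1+(d-1)\gamma}\big)\qquad\text{and}\qquad\overline{\dim}_B\,\Sigma(K)\le d-2+\frac1{1+\gamma}.$$

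*Proof.* In Appendix D. □

Taking $R=A^S$ gives (1). In the plane, the qualitative conclusion of Theorem 4.1 describes the shadows completely.

**Theorem 4.5.** *A compact convex set in $\Re^2$ with interior points is a shadow of the feasible region of some instance of (D) if and only if it is faceted. One may always take $S=1$ and $A=3$.*

*Proof.* In Appendix E. □

## 5 Sensitivity analysis with side constraints

In this section Assumption 4.3 holds. Let $f_0,f_1,\ldots,f_k$ be scalar discounted costs, with $k\ge1$, and write $f\triangleq(f_1,\ldots,f_k)$. For a budget vector $b\in\Re^k$, consider

$$(D_b)\qquad v(b)\triangleq\min\{f_0(x):x\in X,\ f(x)\le b\}.$$

The function $v$ is convex and nonincreasing. Let $\mathcal B$ be the interior of the set of feasible budgets. Let $Z$ be the set of $b\in\mathcal B$ that have no neighborhood on which $v$ is affine. The set $Z$ is closed in $\mathcal B$. Outside $Z$, the vector of dual prices $-\nabla v$ exists and is locally constant.

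**Theorem 5.1.** *Every bounded subset of $Z$ has upper box dimension at most $k-\gamma/(1+\gamma)$. In particular, $Z$ has Lebesgue measure zero.*

*Proof.* Let $O\subseteq\mathcal B$ be bounded and open. Choose $\beta>0$ larger than $b_i-f_i(x)$ for all $b\in O$, $x\in X$ and $1\le i\le k$. Put

$$K^+\triangleq\{(f(x),f_0(x)):x\in X\}+[0,\beta]^{k+1}.$$

This is a discounted shadow of a larger MDP. To obtain it, add $k+1$ states with unit supply in period 1. The $i$th of them offers two actions, with cost vectors $0$ and $\beta$ times the $i$th unit vector. All these actions lead to a new costless absorbing state. Assumption 4.3 still holds with the same $R$.

For $b\in O$, the set $\{y:(b,y)\in K^+\}$ is an interval with left endpoint $v(b)$. Suppose that $(b,v(b))$ lies in the relative interior of a facet. Near this point, $K^+$ coincides with a halfspace. That halfspace excludes $(b,v(b)-\epsilon)$ for small $\epsilon>0$, so it is the epigraph of an affine function. Then $v$ agrees with this function near $b$.

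Consequently, $Z\cap O$ is contained in the projection of $\Sigma(K^+)$ onto the first $k$ coordinates. Projections do not increase upper box dimension. The claim now follows from Theorem 4.4 with $d=k+1$. □

The next theorem shows that the optimal decisions are stable as well. For almost every budget, a small change in the budget can be absorbed by adjusting at most $k$ randomization probabilities. All other decisions, over the whole infinite horizon, stay as they are.

**Theorem 5.2.** *There is an open subset of $\mathcal B$, whose complement in $\mathcal B$ has measure zero, such that every $b$ in it has the following property. There exist a neighborhood $O$ of $b$, a deterministic Markovian policy $\pi$, a set $E$ of at most $k$ hyperarcs, and an affine map $x(\cdot):O\to X$ such that, for every $b'\in O$, the flow $x(b')$ is optimal to $(D_{b'})$ and uses only hyperarcs of $\pi$ and $E$.*

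*Proof.* In Appendix F. □

## 6 Examples

We give two examples that show the limits of these results. In both, we specify the discounted cost vectors $r_n(s,a)\triangleq\alpha^{n-1}c_n(s,a)$.

The first example shows that the residual set can be large even with three states. It creates many edges by repeated folding. This device is familiar from polyhedral approximation of the disc [2] and from neural networks [12]. Kaul and Végh [7] use a related recursion of minima and averages in finite MDPs.

**Theorem 6.1.** *Let $m\ge2$ be even, $d\ge2$ and $0<\alpha<1$. Put $\gamma_m\triangleq\log(1/\alpha)/\log m$. There is an MDP with $m+1$ states, at most two actions per state, unit supplies and $R_n\le2^{m-1}$ that has a discounted shadow $K\subset\Re^d$ with*

$$\limsup_{N\to\infty}\frac{\log e_K(N)}{\log N}\ge-\gamma_m\qquad\text{and}\qquad\overline{\dim}_B\,\Sigma(K)\ge d-2+\frac1{1+\gamma_m}.$$

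*Proof.* In Appendix G. □

For $m=2$ we have $R=2$ and $\gamma_m=\gamma$. Hence both exponents in Theorem 4.4 are attained for every $\gamma>0$. Duplicating the action at each single-action node turns the example into an instance of (D) with $A=2$ and the same shadow. Thus, within (D), the upper box dimension of the residual set can approach $d-1$ as $\alpha\to1$ or as $S\to\infty$, although it never equals $d-1$.

The second example shows that the growth rate in Corollary 4.2 is exact.

**Proposition 6.2.** *For every $0<\alpha<1$, there is a deterministic MDP with $S_n\le\alpha^{-(n-1)}$, boundedly many actions per state, and a single unit of supply that has a disc as a discounted shadow.*

*Proof.* Let $j_n\triangleq\lfloor(n-1)\log_2(1/\alpha)\rfloor$. The states in period $n$ are the $2^{j_n}$ equal dyadic arcs of the unit circle. The supply sits at the single state $I_1$ of period 1. An action in state $I$ selects a subarc $I'$ among the states of the next period and moves to it. There are at most $2/\alpha$ choices.

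Give this action the vector $r_n=z(I')-z(I)$, where $z(I)$ is the initial point of the arc $I$. Its norm is at most $2\pi\,2^{-j_n}\le4\pi\alpha^{n-1}$, so the shadow is discounted. Along an infinite path the vectors sum to $z-z(I_1)$, where $z$ is the common point of the closed arcs visited. Every point $z$ of the circle occurs in this way. By (3), the support function of the shadow is $\|u\|-u\cdot z(I_1)$. □

We may also give every other node of this example a positive supply, keeping the total finite. Basic feasible solutions and pivots can then be defined just as for (D), and all basic feasible solutions are nondegenerate. By Lemma 2.1, the new shadow has the disc as a Minkowski summand. Perimeters and edge lengths in each direction add under planar Minkowski sums, so this shadow is not faceted either.

## 7 Conclusions and future work

The feasible region of a nonstationary MDP behaves like a polyhedron in a way that its edges and pivots alone do not explain: all its finite-dimensional images are faceted. This property does not depend on a choice of coordinates or constraints, and it is inherited by continuous affine images. It is also what allows right-hand side sensitivity analysis at almost every budget.

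Three questions remain open. First, the exact worst-case exponent for given $S$ and $A$ is unknown. For $A=2$ and odd $S\ge3$, our results place it between $\log(1/\alpha)/(S\log2)$ and $\log(1/\alpha)/\log(S-1)$. Second, our sharpness result concerns box dimension, and the largest possible Hausdorff dimension may be smaller. Third, Theorem 5.2 is an existence result. It would be useful to know under what conditions the early part of a stable basis can be identified from finitely many periods of data.

## A Proof of Lemma 2.1

The second identity and the inclusion $X[\sigma]+X[\sigma']\subseteq X[\sigma+\sigma']$ follow from the linearity of (2), together with $X[0]=\{0\}$.

Conversely, let $x\in X[\sigma+\sigma']$. Consider the randomized Markovian policy that chooses action $a$ at node $(n,s)$ with probability proportional to $x_n(s,a)$, and acts arbitrarily at nodes without flow. Under this fixed policy, (2) determines the flow period by period as a linear function of the supplies. The flow generated by $\sigma+\sigma'$ is $x$. Hence $x$ is the sum of the flows generated by $\sigma$ and by $\sigma'$.

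## B Proof of Lemma 3.1

For $s\in\mathcal S_{n+1}$, let $m_s(q)\triangleq\sum_{s',a}p_n(s|s',a)q_n(s',a)$ be the flow that $q$ sends into node $(n+1,s)$. Let $\bar m_s$ be its maximum over $Q_n$. We discard the states with $\bar m_s=0$.

Let $X_s$ be the set of flows for a single unit of supply at $(n+1,s)$. Let $X_*$ be the set of flows for the supplies that equal $\sigma$ after period $n$ and vanish up to period $n$. Extend $q$ by zeros. By Lemma 2.1, the set of flows in $X$ that begin with $q$ is

$$q+X_*+\sum_sm_s(q)X_s. \tag{8}$$

An affine map on a convex set extends to an affine map on the ambient vector space. So we may write $T(x)=t_0+\Lambda x$ on $X$, where $\Lambda$ is linear on the whole sequence space. We do not need $\Lambda$ to be continuous. Applying $T$ to (8) gives (4), with

$$t(q)=t_0+\Lambda q,\qquad C_*=\Lambda X_*,\quad\theta_*\equiv1,\qquad C_s=\bar m_s\Lambda X_s,\quad\theta_s=m_s/\bar m_s.$$

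Choose $q$ with $m_s(q)=\bar m_s$, and fix one element in each of the other summands of (8). This shows that a translate of the compact convex set $\bar m_sX_s$ lies in (8). Its image under the continuous map $T$ is a translate of $C_s$ contained in $K(q)$. Hence $C_s$ is compact and convex, with diameter at most $\omega_n$. The same argument applies to $C_*$.

Finally, translate each $C_i$ so that it contains the origin. The translations can be absorbed into $t$, which remains affine.

## C Proof of Lemma 3.3

Let $G$ be a nonempty face of $Q_n$ with $\dim G\le d-1$. Let $q$ be a point in its relative interior, and let $H$ be the set of hyperarcs on which $q$ is positive. Then $G$ consists of the points of $Q_n$ that vanish outside $H$.

Call a node *active* if some hyperarc of $H$ leaves it. By (2), an inactive node has zero supply and cannot be reached by any hyperarc of $H$. Its constraint therefore reads $0=0$ on vectors supported on $H$. It follows that

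$$|H|-(\text{number of active nodes})\le\dim G\le d-1.$$

Choose a deterministic $n$-period policy $\pi$ that uses a hyperarc of $H$ at every active node. The set $E$ of the other hyperarcs of $H$ has at most $d-1$ elements.

The pair $(\pi,E)$ determines $H$. Indeed, by induction on the period, the active nodes are exactly the nodes of positive supply and the nodes reachable from them through hyperarcs of $\pi$ and $E$. The set $H$ consists of the hyperarcs of $\pi$ and $E$ at those nodes.

There are $R_1\cdots R_n$ choices of $\pi$. The number of hyperarcs outside $\pi$ is

$$\sum_{j\le n}\sum_s(|\mathcal A_j(s)|-1)\le\sum_{j\le n}(R_j-1).$$

So there are at most $\big(1+\sum_{j\le n}(R_j-1)\big)^{d-1}$ choices of $E$ for each $\pi$.

## D Proof of Theorem 4.4

Throughout, $C$ denotes constants that depend only on the instance. Since $M_j=O(j)$, we have $\omega_n\le C\sum_{j>n}j\alpha^j\le Cn\alpha^n$. Theorem 4.1 and Assumption 4.3 then give

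$$N_n\le C_0R^nn^{d-1}\qquad\text{and}\qquad e_K(N_n)\le Cn\alpha^n \tag{9}$$

for a constant $C_0$.

Given a large $N$, let $n$ be the largest integer with $C_0R^nn^{d-1}\le N$. Then $n\le C\log N$ and $R^n\ge N/(C(\log N)^{d-1})$. Since $\alpha^n=(R^n)^{-\gamma}$ and $e_K$ is nonincreasing, the first claim follows from (9).

For the second claim we use three elementary facts.

(i) For $z\in\partial K$ and small $r$, the open ball of radius $r$ about $z$ meets $\partial K$ in area at least $r^{d-1}/C$.

(ii) Any two points $y,z\in\partial K$ are joined by a path in $\partial K$ of length at most $C\|y-z\|$.

(iii) The points of a facet within distance $r$ of its relative boundary have area at most $Cr$.

Facts (i) and (ii) hold because radial projection from an interior point is a bi-Lipschitz map between $\partial K$ and the unit sphere. For (iii), the area in question is at most $r$ times the $(d-2)$-dimensional measure of the relative boundary. By monotonicity of surface area, that measure is bounded in terms of $\operatorname{diam}K$.

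Take $\nu$ points of $\Sigma(K)$ at mutual distances at least $2r$. The open balls of radius $r$ about them are disjoint. Suppose that the ball about $z\in\Sigma(K)$ contains a point $y$ of a facet $F$. The relative interior of $F$ is open in $\partial K$ and does not contain $z$. So the path in (ii) meets the relative boundary of $F$, and $y$ lies within distance $Cr$ of that relative boundary.

By (iii), the balls therefore cover area at most $CN_nr$ in the $N_n$ largest facets. By (9), they cover area at most $Cn\alpha^n$ elsewhere on $\partial K$. With (i), this gives

$$\nu\,r^{d-1}\le C\big(n\alpha^n+R^nn^{d-1}r\big).$$

Choose $n$ so that $(\alpha/R)^{n+1}<r\le(\alpha/R)^n$. Then $R^nr\le\alpha^n$ and $n\le C\log(1/r)$. Also $\alpha^n\le Cr^{\gamma/(1+\gamma)}$, because $\alpha/R=\alpha^{(1+\gamma)/\gamma}$. Hence

$$\nu\le C\,r^{-(d-1)+\gamma/(1+\gamma)}\big(\log(1/r)\big)^{d-1},$$

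which proves the second claim.

## E Proof of Theorem 4.5

Necessity is Theorem 4.1. For sufficiency, we extend the classical decomposition of a polygon into segments and triangles (see [5]) to countably many edges.

We use the following facts about the length measure of a planar compact convex set, that is, its surface area measure on the unit circle [15]. This measure has centroid zero and determines the set up to translation. It is additive under Minkowski sums and weakly continuous under Hausdorff convergence. Call a nonzero measure *elementary* if it has centroid zero and is supported on at most three points. Such a measure is the length measure of a segment or a triangle.

Every nonzero, finite, purely atomic measure with centroid zero dominates an elementary measure. Indeed, in finite dimensions the centroid lies in the convex hull of the set of atoms, and Carathéodory's theorem selects at most three of them.

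Let $K$ be faceted, so that its length measure $\mu$ is purely atomic. Subtract elementary measures $\mu_1,\mu_2,\ldots$ from $\mu$ successively. At each step, choose one that is dominated by the current remainder and has at least half the supremum of the possible masses. Put $\mu_n=0$ if the remainder is already zero.

The masses of the $\mu_n$ are summable, so they tend to zero. The final remainder therefore dominates no elementary measure. It is purely atomic with centroid zero, and hence it vanishes. Thus $\mu=\sum_n\mu_n$.

Let $\operatorname{conv}\{z_{n,1},z_{n,2},z_{n,3}\}$ be a possibly degenerate triangle that contains the origin and has length measure $\mu_n$. The diameters of these triangles are summable. Their Minkowski sum therefore converges and has length measure $\mu$, so it is a translate of $K$.

For $S=1$ and $A=3$, the feasible region of (D) is $\{x\ge0:\sum_ax_n(1,a)=n\text{ for all }n\}$. The map $x\mapsto\sum_{n,a}z_{n,a}\,x_n(1,a)/n$ is continuous and affine on this region, and its image is that Minkowski sum.

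## F Proof of Theorem 5.2

Fix $b\in\mathcal B\setminus Z$. Near $b$ we have $v(b')=v_0-\lambda\cdot b'$, with $\lambda\ge0$. By convexity, $v(b')\ge v_0-\lambda\cdot b'$ for every feasible budget $b'$. Hence the Lagrangian $\psi\triangleq f_0+\lambda\cdot f$ satisfies

$$\psi(x)\ge v(f(x))+\lambda\cdot f(x)\ge v_0\quad\text{for all }x\in X.$$

Let $b'$ be near $b$, and let $x$ be feasible to $(D_{b'})$ with slack $\xi\triangleq b'-f(x)\ge0$. Then

$$f_0(x)-v(b')=(\psi(x)-v_0)+\lambda\cdot\xi. \tag{10}$$

So $x$ is optimal if and only if $\psi(x)=v_0$ and $\lambda\cdot\xi=0$. In particular, $v_0$ is the minimum of $\psi$. By (3), the minimizers of $\psi$ are the flows that use only hyperarcs of zero reduced cost for $\psi$. Fix a deterministic policy $\pi^*$ made of such hyperarcs.

*Reduction to a finite LP.* Take a small simplex with vertices $b^0,\ldots,b^k$ and with $b$ in its interior. Let $x^j$ be optimal to $(D_{b^j})$, with slack $\xi^j$. Let $x^{j,n}$ be the flow that agrees with $x^j$ in the first $n$ periods and follows $\pi^*$ afterwards. It also minimizes $\psi$, and

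$$b^{j,n}\triangleq f(x^{j,n})+\xi^j\to b^j\quad\text{as }n\to\infty.$$

Fix $n$ so large that the simplex with vertices $b^{j,n}$ contains an open neighborhood $O_b$ of $b$ on which (10) applies. By (10), convex combinations of the pairs $(x^{j,n},\xi^j)$ provide optimal solutions for all budgets in $O_b$. These solutions follow $\pi^*$ after period $n$.

For $q\in Q_n$, let $\hat q$ be its continuation by $\pi^*$. The map $q\mapsto\hat q$ is affine. We have shown that, for $b'\in O_b$, the value $v(b')$ is also the optimal value of the finite LP

$$\min\{f_0(\hat q):q\in Q_n,\ \xi\ge0,\ f(\hat q)+\xi=b'\}. \tag{11}$$

*Stability of a basis.* The LP (11) is in standard form, with one row for each node of the first $n$ periods and $k$ further rows. It has finitely many bases, and the basic solution of each is an affine function of $b'$. Remove from $O_b$ the zero sets of those coordinates of these functions that are not identically zero. This removes finitely many hyperplanes.

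At any remaining budget, choose a primal and dual feasible basis. On a neighborhood of that budget, its basic solution stays nonnegative, hence optimal, and has a fixed support. Continuing this solution by $\pi^*$ defines the affine map $x(\cdot)$.

Let $H$ be the set of hyperarcs in the support of this basic solution. Their columns in (11) are linearly independent. As in Appendix C, they vanish in the rows of inactive nodes. So $|H|$ exceeds the number of active nodes by at most $k$. Let $\pi$ use a hyperarc of $H$ at each active node of the first $n$ periods, and agree with $\pi^*$ elsewhere. Let $E$ be the rest of $H$. These have the required properties.

Finally, countably many of the sets $O_b$ cover $\mathcal B\setminus Z$. The budgets with the stated property form an open set. Its complement in $\mathcal B$ lies in the union of $Z$ and countably many hyperplanes, which has measure zero by Theorem 5.1.

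## G Proof of Theorem 6.1

We first take $d=2$. The states are $0,1,\ldots,m$. Put $\mu_0=\mu_m=1/m$, and $\mu_j=2/m$ for $0<j<m$. The weights of the even states form a probability distribution $\mu^+$, and those of the odd states form a probability distribution $\mu^-$.

*The MDP.* Divide time into consecutive blocks. Block $i$ has $\ell_i+2$ periods, where $\ell_i=i!$, and it ends in period $n_i$. Then $n_i/\ell_i\to1$.

Consider one block. Write $\ell=\ell_i$, $\eta\triangleq\alpha^{n_i}$ and $w_t\triangleq\eta\,m^{-2t}$. Label its periods backward, as $t=\ell+1,\ldots,1,0$.

- In the period labeled $0$, each state has one action, which leads to state 1. Its vector $r$ is $(\eta,0)$ in even states and $(0,0)$ in odd states.
- In a period labeled $t\ge1$, each state $j<m$ has an action with vector $(0,0)$ and transition distribution $\mu^+$. Each state $j>0$ has an action with vector $(0,jw_{t-1}/m)$ and transition distribution $\mu^-$.

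In every period $n$ of the block, all vectors have norm at most $\eta\le\alpha^n$. Thus the shadow $K$ is discounted. Only the states $1,\ldots,m-1$ offer a choice, so $R_n\le2^{m-1}$.

*Folding.* Consider directions $u=(\lambda,1)$ with $0\le\lambda\le1$. Let $W_t(j)$ be the maximum expected total of $u\cdot r$ from state $j$ in the period labeled $t$ to the end of the block. It is a convex function of $\lambda$. Put

$$H_t\triangleq\sum_{j\text{ odd}}\mu_jW_t(j),\qquad\Delta_t\triangleq\sum_j(-1)^j\mu_jW_t(j).$$

We claim that $[0,1]$ splits into $m^t$ equal intervals, each of which $\Delta_t$ maps affinely onto $[0,w_t]$.

This holds for $t=0$, since $\Delta_0=\eta\lambda$. Suppose that it holds for $t-1$. Then $0\le\Delta_{t-1}\le w_{t-1}$. So for every $j$, including $j=0$ and $j=m$, Bellman's recursion gives

$$W_t(j)=H_{t-1}+\max\{\Delta_{t-1},\,jw_{t-1}/m\}. \tag{12}$$

Since $\sum_j(-1)^j\mu_j=0$, we get $\Delta_t=\zeta(\Delta_{t-1})$, where

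$$\zeta(z)\triangleq\sum_j(-1)^j\mu_j\max\{z,\,jw_{t-1}/m\}.$$

We have $\zeta(w_{t-1})=0$. Between $jw_{t-1}/m$ and $(j+1)w_{t-1}/m$, the slope of $\zeta$ is $\sum_{j'\le j}(-1)^{j'}\mu_{j'}=(-1)^j/m$. Since $m$ is even, $\zeta$ maps each of these $m$ intervals affinely onto $[0,w_{t-1}/m^2]=[0,w_t]$. This proves the claim.

*Edges.* The function $\Delta_\ell$ has slopes $\pm\epsilon_i$, where $\epsilon_i\triangleq\alpha^{n_i}m^{-\ell_i}$. It crosses the level $w_\ell/m$ once in the interior of each of its $m^\ell$ intervals. Since $H_\ell$ is convex, (12) shows that the derivative of $W_{\ell+1}(1)$ jumps upward by at least $\epsilon_i$ at each crossing.

By (3), $h_K(\lambda,1)$ is the sum over all nodes of the maximum expected total of $u\cdot r$ from that node. Every term is convex in $\lambda$. The term for state 1 at the start of block $i$ equals $W_{\ell+1}(1)$ plus the term for state 1 at the start of block $i+1$. So the derivative of $h_K(\lambda,1)$ also has at least $m^{\ell_i}$ jumps of size at least $\epsilon_i$.

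The subdifferential of $h_K(\cdot,1)$ at $\lambda$ is the projection of $F(K,(\lambda,1))$ onto the first axis. Therefore $K$ has $m^{\ell_i}$ edges whose projections have lengths at least $\epsilon_i$ and disjoint interiors.

After any $m^{\ell_i}/2$ edges are removed, length at least $\alpha^{n_i}/2$ remains. Hence $e_K(m^{\ell_i}/2)\ge\alpha^{n_i}/C$ for a constant $C$. Since $n_i/\ell_i\to1$, the first claim follows.

The left endpoints of the $m^{\ell_i}$ edges belong to $\Sigma(K)$ and are at mutual distances at least $\epsilon_i$. Hence

$$\overline{\dim}_B\,\Sigma(K)\ge\lim_{i\to\infty}\frac{\ell_i\log m}{\ell_i\log m+n_i\log(1/\alpha)}=\frac1{1+\gamma_m}.$$

*Higher dimensions.* For $d>2$, insert $d-2$ periods before the first block, in which all actions lead to state 1. In the $j$th of them, state 1 chooses between the zero vector and the $(j+2)$th unit vector. Every other state has a single action with the zero vector.

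The shadow is then $K'\times J$, where $J$ is a $(d-2)$-dimensional box. Here $K'$ is the planar shadow of the blocks, with a larger supply at state 1 at the start of the first block. The argument above applies to $K'$.

Each edge of $K'$ yields a facet of $K'\times J$ whose area is proportional to the length of the edge, so the first claim carries over. Moreover, $\Sigma(K'\times J)\supseteq\Sigma(K')\times J$. This set contains at least $m^{\ell_i}\epsilon_i^{-(d-2)}/C$ points at mutual distances at least $\epsilon_i$, which proves the second claim.
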